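# Does Policy Gradient Find an Optimal Policy with a Network of Fixed Width?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for policy gradient with neural policies leave an error that vanishes only as the width grows. We remove this error. For any smooth network with a linear softmax head, once the suboptimality falls below an explicit threshold, REINFORCE with a norm-scaled step-size drives it to zero with high probability. When optimal actions are unique the rate is $\widetilde O(1/t)$, so the regret is polylogarithmic. In a finite MDP, a deep network whose width does not depend on the target accuracy reaches the threshold after a finite log-barrier warm-up. We also show that the tabular theory fails without these modifications. In particular, with three or more layers, constant-step REINFORCE can fail on a two-armed bandit at every width.

## 1 Introduction

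Policy gradient methods are usually run with neural networks, but their exact convergence is understood mainly for tables. With one logit per state and action, softmax policy gradient converges to an optimal policy [AKLM21] at rate $1/t$ [MXSS20]. Its sampled version, REINFORCE [Wil92], converges almost surely with any constant step-size [M+24, R+25]. To our knowledge, it has been open whether a single finite network, with all of its layers trained, converges to an optimal policy, even in a contextual bandit.

We answer this question for Markov decision processes (MDPs) with an action gap and an exploratory start distribution. Our first result holds at every width and allows a continuum of states. It says that once the policy is good enough, REINFORCE with one episode per update converges to optimality. Our second result says that, in a finite MDP, a wide enough deep network gets there from the uniform policy if a log-barrier is used for a fixed number of steps. Neither the width nor that number depends on the final accuracy.

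Two counterexamples complete the picture. Without the warm-up, exact policy gradient can stay bounded away from optimality at every width. With a constant step-size and at least two hidden layers, REINFORCE has a positive probability of never trying the better arm of a bandit.

The analysis rests on one observation. Euler's identity for the log-likelihood of an action, viewed as a function of the output layer, fails by exactly the entropy of the policy. When mistakes are rare, their negative log-likelihood exceeds this entropy, and so the policy gradient is aligned with the output weights. This lower bounds the gradient without any conditioning assumption on the features. The lower bound in turn makes the logarithm of the inverse suboptimality grow at least linearly with the norm of all the weights. A supermartingale argument shows that sampling noise does not break this cycle.

Earlier analyses of finite-width neural policies keep the weights near their initial values [LCYW19, WCYW20, CHS24], and their bounds contain an inverse power of the width. A recent result for two-layer tanh policies in finite discounted MDPs uses width of order $K\log K$ for $K$ updates [ECR26]. A softmax policy can approach optimality only if its logits diverge, so the weights eventually leave every ball and these arguments stop applying. Mean-field analyses [AL21, LKSS22] allow large movements, but concern infinitely wide networks.

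We use several techniques from work on classification. Lyu and Li [LL20] bound the gradient through its inner product with the weights and track a normalized margin. Chatterji, Long and Bartlett [CLB21] allow a bounded error in Euler's identity, and join a kernel phase to a small-loss phase. Those results concern full-batch descent on a fixed sample. Here the policy generates its own data, and the network is assumed to be homogeneous only in its last layer.

Section 2 gives the setting and Section 3 states the results. Section 4 proves the first theorem, and Section 5 discusses limitations. Further references and the remaining proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{op}$ for the operator norm. Dots denote derivatives along an arbitrary unit-speed line in parameter space. A bound on $\ddot f$ means that $\dot f$ is locally Lipschitz and that the bound holds almost everywhere. The constants $c,C$ are absolute, and $C_L$ depends only on the depth $L$. They may change from line to line. A subscript $t$ denotes evaluation at the $t$th iterate, and $\mathbb E_t$ is expectation given the history up to that iterate.

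### 2.2 The Setting

The state space $\mathcal S$ is a Borel subset of a Euclidean space, divided into $H$ layers. There are $A\ge2$ actions. An episode starts at a state drawn from $\mu$, which may lie in any layer. It advances one layer per step and ends after the last. Rewards may be random. They are nonnegative, and their sum $Y$ is at most $1$.

Let $V^\star$ and $Q^\star$ be the optimal value functions, and let $\Delta(s,a):=V^\star(s)-Q^\star(s,a)$. Action $a$ is *suboptimal* at $s$ if $\Delta(s,a)>0$, and we assume that such a pair exists. The MDP has *no ties* if every state has a unique optimal action.

**Assumption 2.1.** There are $\Delta,\mu_0\in(0,1]$ and $d\ge0$ such that, whenever $a$ is suboptimal at $s$, we have $\Delta(s,a)\ge\Delta$ and
$$\mu\{s':\|s'-s\|\le r,\ \Delta(s',a)>0\}\ge\mu_0r^d\qquad\text{for all }r\in(0,1].$$

For finite $\mathcal S$ this holds with $d=0$ as soon as $\mu_0:=\min_s\mu(s)>0$, the usual condition in the tabular theory [AKLM21, MXSS20]. It also holds if $\mathcal S$ is a finite union of disjoint $d$-dimensional cubes, the gaps are constant on each cube, and $\mu$ has a density bounded below.

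The policy is
$$\pi_\theta(a|s)\propto\exp z_\theta(s,a),\qquad z_\theta(s,a)=\langle w_a,\Phi_\omega(s)\rangle,$$
where $\theta=(w,\omega)$ consists of the output weights $w=(w_a)_a$ and the hidden parameters $\omega$. Let $R:=\sqrt{1+\|\theta\|^2}$.

**Definition 2.2.** For $\kappa,k\ge1$, put $G:=\kappa R^k$. The network is *$(\kappa,k)$-regular* if each $z_\theta(s,a)$ is continuously differentiable in $\theta$, satisfies $|\dot z|\le G$ and $|\ddot z|\le G^2$, and is $G$-Lipschitz in $s$.

This asks only for polynomial growth. By the chain rule, on bounded inputs it covers networks built from affine maps, tanh, GELU, Swish, residual connections, softmax attention, and layer normalization with a positive stabilizer.

For an episode $\tau=(s_h,a_h)_h$, put $\ell_\theta(\tau):=\sum_h\log\pi_\theta(a_h|s_h)$. By the performance difference lemma, the suboptimality is
$$\mathcal E(\theta):=V^\star(\mu)-V^{\pi_\theta}(\mu)=\mathbb E\sum_h\Delta(s_h,a_h).\tag{1}$$
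REINFORCE samples one episode $\tau_t$ from $\pi_{\theta_t}$, with return $Y_t$, and updates all parameters:
$$\theta_{t+1}=\theta_t+\eta_tg_t,\qquad g_t:=Y_t\nabla\ell_{\theta_t}(\tau_t).$$

## 3 Main Results

### 3.1 A General Result

Define
$$(B,\,b_t):=\begin{cases}\big(2\log(2HA),\ 1\big)&\text{if there are no ties,}\\[2pt] \big(H\log A,\ \frac1{2\sqrt t\log(et)}\big)&\text{otherwise,}\end{cases}$$
and let $\varepsilon_\star:=\mu_0\Delta e^{-B-5}$ and $\Lambda:=H+k+dk$. Without ties, $\varepsilon_\star\ge\mu_0\Delta/(600H^2A^2)$.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and that the network is $(\kappa,k)$-regular. Let $\delta\in(0,1)$, and run REINFORCE with*
$$\eta_t=\frac{\eta\,b_t}{G_t^4R_t},\qquad 0<\eta\le\frac{c\,\Delta}{\Lambda^3R_1\log(2e/\delta)},\tag{2}$$
*where $c$ is a small enough absolute constant. If $\mathcal E_1\le\varepsilon_\star(e^kG_1)^{-d}$, then with probability at least $1-\delta$, for all $t\ge1$,*
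$$\mathcal E_t\le\frac{C\kappa^4R_1^{4k+3}}{\delta\,\eta}\cdot\frac{\log^{4k+4}(et)}{t\,b_t}.$$

The regret $\sum_{t\le T}\mathcal E_t$ is therefore $O(\log^{4k+5}T)$ without ties, and $\widetilde O(\sqrt T)$ in general. There is no assumption on the width.

For finite MDPs the threshold is $\varepsilon_\star$, whatever the network. For $d>0$ it can be met whenever some $\theta$ puts every suboptimal logit a fixed amount below the largest logit. Indeed, scaling up $w$ then reduces $\mathcal E$ exponentially, while $G$ grows polynomially.

### 3.2 Guarantees from Random Initialization

Now let $\mathcal S$ consist of $n$ points of the unit ball, with $\mu_0=\min_s\mu(s)>0$. Consider $L\ge1$ hidden layers of width $m$:
$$x_0=s,\qquad x_i=m^{-1/2}\phi(W_ix_{i-1}),\qquad\Phi_\omega(s)=x_L.\tag{3}$$
We assume that $\phi(0)=0$, $|\phi'|\le2$, and $\phi'$ is $2$-Lipschitz. This network is $(C_L,L+1)$-regular by Lemma C.1.

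**Assumption 3.2.** Initially $w=0$, every $\|W_i\|_{op}\le3\sqrt m$, and the Gram matrix of $(\Phi_\omega(s))_{s\in\mathcal S}$ has least eigenvalue at least $\lambda\in(0,1]$.

Suppose that the hidden weights are standard Gaussian and that the infinite-width Gram matrix is nonsingular, as it is for tanh with one-hot states. By the law of large numbers and the standard bound on Gaussian operator norms, the assumption then holds with probability tending to one as $m$ grows, for a $\lambda$ independent of $m$.

A *warm-up step* adds the gradient of a log-barrier at the start state $s_1$ of the episode:
$$\theta\leftarrow\theta+\alpha\Big(g+\rho\sum_a\nabla\log\pi_\theta(a|s_1)\Big),\qquad\rho:=\Big(\frac{\varepsilon_\star}{8AH}\Big)^2.$$

**Theorem 3.3.** *Let $\delta\in(0,1)$. There are $\alpha$, $T_0$ and $m_0$, with $1/\alpha$, $T_0$ and $m_0$ at most $C_L\,\mathrm{poly}(1/\varepsilon_\star,H,A,1/\lambda,\log(2/\delta))$, such that the following holds for all $m\ge m_0$ under Assumption 3.2. Take $T_0$ warm-up steps, call the result $\theta_1$, and continue with REINFORCE using the largest $\eta$ allowed in (2). With probability at least $1-2\delta$, for all $t\ge1$,*
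$$\mathcal E_t\le\frac{C_LH^3\log(2e/\delta)}{\delta\,\Delta}\cdot\frac{(m\log(et))^{4L+8}}{t\,b_t}.$$

Thus one network reaches every accuracy. Without ties and at fixed depth, its width is polynomial in the problem parameters. Theorems 3.1 and 3.3 also hold for finite discounted MDPs (Appendix E).

### 3.3 The Tabular Guarantees Do Not Carry Over

In this subsection the network is (3) with the Huberized ReLU [T+20]: $\phi(u)$ equals $0$ for $u\le0$, $u^2/2$ for $u\in[0,1]$, and $u-1/2$ for $u\ge1$. Training starts from $w=0$.

**Theorem 3.4.** *Consider a bandit with one state, in which arm 1 pays $1$ and arm 2 pays $1/2$. Take any $L\ge2$, any width, and any initial hidden weights with $\Phi_\omega\neq0$. For every small enough constant step-size, with positive probability REINFORCE never plays arm 1, and $\pi_{\theta_t}(1)\to0$.*

So the almost sure convergence of [M+23, M+24, R+25] does not extend to deep networks. Remark D.1 shows that this event has probability zero if $L=1$, or if the step-sizes are those of (2).

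The next result shows that the warm-up cannot simply be dropped.

**Proposition 3.5.** *There is a contextual bandit with two states and two arms such that, for $L=1$, the infinite-width Gram matrix is nonsingular, yet exact policy gradient has $\mathcal E_t\ge1/32$ for all $t$. This holds for every width, all initial hidden weights, and all positive step-sizes.*

## 4 Proof of Theorem 3.1

### 4.1 Technical Tools

The three lemmas of this subsection are proved in Appendix B. The first says that the suboptimality controls its own derivatives.

**Lemma 4.1.** $|\dot{\mathcal E}|\le2HG\,\mathcal E$ *and* $|\ddot{\mathcal E}|\le7H^2G^2\,\mathcal E$.

The second says that, without ties, it also controls the noise.

**Lemma 4.2.** $\mathbb Eg=-\nabla\mathcal E$ *and* $\|g\|\le2HG$. *Without ties,* $\mathbb E\|g\|^2\le8HG^2\mathcal E/\Delta$.

The third is the lower bound on the gradient. Define
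$$F:=\log\frac1{\mathcal E},\qquad\chi:=\frac{e^2G^d\,\mathcal E}{\mu_0\Delta},\qquad M:=\log\frac1\chi-B.$$

**Lemma 4.3.** *If $M\ge0$, then $\langle w,\nabla_wF\rangle\ge M$, and hence $\|\nabla F\|\ge M/R$.*

### 4.2 The Proof

We track the potential
$$U:=M-dk-R/R_1=F-dk\log R-R/R_1-\text{const}.$$
The hypothesis on $\mathcal E_1$ says exactly that $U_1\ge2$. Let $\beta:=\log(2e/\delta)$. Put $\epsilon_t:=0$ if there are no ties and $\epsilon_t:=b_t^2$ otherwise, so that $\sum_t\epsilon_t\le1$. We start with a single step.

**Lemma 4.4.** *If $U_t\ge1$, then for $P\in\{F,U\}$ and $\beta'\in[1,\beta]$,*
$$\mathbb E_t\,e^{-\beta'(P_{t+1}-P_t)}\le1+\epsilon_t-\frac{\beta'\eta_t\mathcal E_t}{2R_tR_1}.$$

**Proof.** We drop the index $t$ from $R$, $G$, $\mathcal E$ and $g$. Since $M\ge1+dk+R/R_1$, Lemma 4.3 gives
$$\|\nabla F\|\ge\frac{1+dk}R+\frac1{R_1},\qquad\text{while}\qquad\|\nabla P-\nabla F\|\le\frac{dk}R+\frac1{R_1}.$$
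By Cauchy–Schwarz,
$$\langle\nabla P,\nabla F\rangle\ge\frac{\|\nabla F\|}R\ge\frac1{RR_1}.\tag{4}$$

The first two derivatives of $R$ and of $\log R$ are at most $1$ in absolute value. Together with Lemma 4.1, this gives $|\dot P|\le2\Lambda G$ and $|\ddot P|\le11\Lambda^2G^2$ throughout parameter space.

The step $\xi:=\eta_tg$ has $\|\xi\|\le2H\eta/G^3\le1/k$, so $G$ grows by a factor of at most $e$ along it. Writing $D:=P_{t+1}-P_t$, we get
$$|D|\le2e\Lambda G\|\xi\|\le1/\beta,\qquad|D-\langle\nabla P,\xi\rangle|\le C\Lambda^2G^2\|\xi\|^2.$$
Now use $e^{-u}\le1-u+u^2$ for $|u|\le1$, the identity $\mathbb E_t\xi=\eta_t\mathcal E\nabla F$, and (4):
$$\mathbb E_te^{-\beta'D}\le1-\frac{\beta'\eta_t\mathcal E}{RR_1}+C\beta'^2\Lambda^2G^2\eta_t^2\,\mathbb E_t\|g\|^2.$$

Without ties, Lemma 4.2 and (2) bound the last term by
$$C\beta'^2\Lambda^3\,\frac{\eta\,\eta_t\mathcal E}{R\Delta}\le\frac{\beta'\eta_t\mathcal E}{2RR_1}.$$
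With ties, they bound it by $C\beta^2\Lambda^4\eta^2b_t^2\le b_t^2$. ∎

Let $N$ be the first $t$ with $U_t<1$, and let $\Pi_t:=\prod_{i<t}(1+\epsilon_i)\in[1,e]$. We next show that the potential is unlikely ever to drop.

**Lemma 4.5.** $\Pr[N<\infty]\le\delta/2$.

**Proof.** By Lemma 4.4, $e^{-\beta U_{\min\{t,N\}}}/\Pi_t$ is a nonnegative supermartingale. It starts at no more than $e^{-2\beta}$, and it exceeds $e^{-\beta-1}$ at time $N$ if $N$ is finite. By Ville's maximal inequality, this has probability at most $e^{1-\beta}=\delta/2$. ∎

It remains to bound the rate before time $N$. Put
$$q:=4k+2,\qquad a_0:=\frac{\eta}{2e\kappa^4R_1^{q+1}},\qquad X_t:=\frac{\mathcal E_t\,\mathbf 1\{t<N\}}{\Pi_t}.$$

**Lemma 4.6.** *$X_t$ is a supermartingale, and $\mathbb EX_T\le2\log^q(eT)/(a_0Tb_T)$ for all $T\ge2$.*

**Proof.** For $t<N$ we have $F_t\ge M_t\ge1+R_t/R_1$. Hence $\mathcal E_t\le1/e$ and $R_t\le R_1F_t$.

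Let $\psi(u):=u^2/\log^q(1/u)$, with $\psi(0)=0$. Its derivative $2u/\log^q(1/u)+qu/\log^{q+1}(1/u)$ is nonnegative and increasing on $(0,1)$, so $\psi$ is increasing and convex. Lemma 4.4 with $P=F$ and $\beta'=1$ gives, for $t<N$,
$$\mathbb E_t\mathcal E_{t+1}\le(1+\epsilon_t)\mathcal E_t-e\,a_0b_t\psi(\mathcal E_t).$$
Therefore $\mathbb E_tX_{t+1}\le X_t-a_0b_t\psi(X_t)$ for all $t$. By Jensen's inequality, $y_t:=\mathbb EX_t$ satisfies $y_{t+1}\le y_t-a_0b_t\psi(y_t)$.

If $y_T\le1/T$, we are done. Otherwise $y_t>1/T$ for all $t\le T$, and so
$$\frac1{y_{t+1}}\ge\frac1{y_t}+\frac{a_0b_T}{\log^qT}\qquad(t<T).$$
Summing over $t<T$ proves the claim. ∎

Apply Ville's inequality from time $2^j$, for each $j\ge1$. With probability at least $1-\sum_j\delta/(4j^2)\ge1-\delta/2$,
$$\sup_{t\ge2^j}X_t\le\frac{4j^2}\delta\,\mathbb EX_{2^j}\qquad\text{for all }j\ge1.$$
On $\{N=\infty\}$ we have $\mathcal E_t\le eX_t$. Given $t\ge2$, choose $j$ with $2^j\le t<2^{j+1}$. Then $j\le2\log(et)$ and $2^jb_{2^j}\ge tb_t/2$, so Lemmas 4.5 and 4.6 give the stated bound. The case $t=1$ is trivial. This proves Theorem 3.1. ∎

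## 5 Discussion

We have shown that the width of a neural policy need not grow with the accuracy or with the number of updates. We have also shown that depth changes how REINFORCE explores: a deep network can commit to an action so quickly that the total probability of trying another is finite.

Several limitations remain. Theorem 3.1 begins where the greedy policy is already optimal, so its content is that continued, noisy training of all layers preserves this property and removes the remaining error. We know how to reach that point from scratch only for finitely many states. The tuning uses lower bounds on $\Delta$, $\mu_0$ and $\lambda$, whereas the width-dependent bounds cited above need no action gap. Our constants are exponential in the depth, and with ties the threshold is exponentially small in $H$. The exact ReLU is not covered.

## A Additional Related Work

The log-barrier argument in Lemma C.2 adapts one from [AKLM21]. Zhang et al. [ZKOB21] use the same regularizer to obtain $\widetilde O(T^{5/6})$ regret for tabular REINFORCE, with no gap dependence. The observation that the gradient noise vanishes near a deterministic policy is from [M+23].

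Proving failure by following the path on which one action is sampled forever is the committal-rate method of [M+21]. For exactly homogeneous networks of degree $p$, the logistic loss decays like $1/(t\log^{2-2/p}t)$ [LL20], which is summable when $p>2$. This is the mechanism behind Theorem 3.4. Failures of softmax policy gradient with fixed linear features are studied in [L+25].

Cai et al. [C+25] extend the margin analysis of classification to nearly homogeneous networks, a class that excludes softmax attention and normalization. Our warm-up takes place in the lazy regime [JGH18, COB19] and is analyzed by the drift method of [Haj82].

## B Omitted Proofs from Section 4.1

Fix a state, and write $\pi_a$ and $z_a$ for the probabilities and logits there. The first two derivatives of $\log\pi_a$ along a line are
$$\sum_{a'\ne a}\pi_{a'}(\dot z_a-\dot z_{a'})\qquad\text{and}\qquad\ddot z_a-\sum_{a'}\pi_{a'}\ddot z_{a'}-\mathrm{Var}_\pi(\dot z).$$
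Their absolute values are at most
$$2G(1-\pi_a)\qquad\text{and}\qquad3G^2,\tag{5}$$
respectively.

The transitions do not depend on $\theta$, so (1) can be written as
$$\mathcal E(\theta)=\int e^{\ell_\theta(\tau)}\,d\nu(\tau).\tag{6}$$
Here $\nu$ is a finite measure that does not depend on $\theta$ and is carried by episodes containing a suboptimal action. The bounds (5) justify differentiating under the integral.

**Proof of Lemma 4.1.** By (5), $|\dot\ell|\le2HG$ and $|\ddot\ell|\le3HG^2$. The first two derivatives of $e^\ell$ are $\dot\ell e^\ell$ and $(\dot\ell^2+\ddot\ell)e^\ell$. Integrate them against $\nu$. ∎

**Proof of Lemma 4.2.** Unbiasedness is the likelihood-ratio identity. Let $Z:=\sum_h(1-\pi(a_h|s_h))\le H$. By (5), $\|g\|\le2GZ\le2HG$, and $\|g\|^2\le4HG^2Z$.

Without ties, let $u(s)$ be the probability of a suboptimal action at $s$. Then
$$\mathbb E[1-\pi(a_h|s_h)\mid s_h]\le1-(1-u(s_h))^2\le2u(s_h).$$
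By (1), $\mathbb E\sum_hu(s_h)\le\mathcal E/\Delta$. Hence $\mathbb EZ\le2\mathcal E/\Delta$. ∎

**Proof of Lemma 4.3.** Let $a$ be suboptimal at $s$. If $\|s'-s\|\le1/G$, the logits at $s'$ and $s$ differ by at most $1$, so $\pi(a|s')\ge e^{-2}\pi(a|s)$. Keeping only the first step in (1) and using Assumption 2.1, we find
$$\mathcal E\ge\mu_0G^{-d}\Delta e^{-2}\pi(a|s).$$
That is, $\pi(a|s)\le\chi$. Hence $\ell(\tau)\le\log\chi$ for $\nu$-almost every $\tau$.

The logits are linear in $w$. So, with $\mathrm{Ent}(s)$ the entropy of $\pi(\cdot|s)$, every pair $(s,a)$ satisfies
$$\langle w,\nabla_w\log\pi(a|s)\rangle=z_a-\sum_{a'}\pi_{a'}z_{a'}=\log\pi(a|s)+\mathrm{Ent}(s).\tag{7}$$
By (6), $\nabla F$ is the average of $-\nabla\ell$ under the probability measure $e^\ell d\nu/\mathcal E$. Therefore
$$\langle w,\nabla_wF\rangle\ge\log\frac1\chi-H\sup_s\mathrm{Ent}(s).\tag{8}$$

It remains to check that $H\,\mathrm{Ent}(s)\le B$. With ties, this follows from $\mathrm{Ent}(s)\le\log A$. Without ties, $M\ge0$ means that $\sqrt\chi\le1/(2HA)$. Each suboptimal action contributes $\pi_a\log(1/\pi_a)\le\sqrt{\pi_a}\le\sqrt\chi$ to the entropy. The optimal action $a^\star$ contributes at most $1-\pi_{a^\star}\le A\chi$. Thus $H\,\mathrm{Ent}(s)\le2HA\sqrt\chi\le1\le B$. ∎

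## C Proof of Theorem 3.3

We first bound the derivatives of the network.

**Lemma C.1.** *At a point where every $\|W_i\|_{op}\le r\sqrt m$, with $r\ge1$,*
$$\|\Phi\|\le C_Lr^L,\qquad\|\dot\Phi\|\le C_Lr^L/\sqrt m,\qquad\|\ddot\Phi\|\le C_Lr^{2L}/\sqrt m.$$
*In particular, the network (3) is $(C_L,L+1)$-regular.*

**Proof.** We prove the three bounds for $x_i$, with $i$ in place of $L$, by induction. Let $u:=W_ix_{i-1}$. Then
$$\dot u=\dot W_ix_{i-1}+W_i\dot x_{i-1},\qquad\ddot u=2\dot W_i\dot x_{i-1}+W_i\ddot x_{i-1}.$$
The inductive hypothesis gives $\|u\|\le C_Lr^i\sqrt m$, $\|\dot u\|\le C_Lr^i$ and $\|\ddot u\|\le C_Lr^{2i}$. The assumptions on $\phi$ give
$$\sqrt m\|x_i\|\le2\|u\|,\qquad\sqrt m\|\dot x_i\|\le2\|\dot u\|,\qquad\sqrt m\|\ddot x_i\|\le2\|\ddot u\|+2\|\dot u\|^2,$$
which closes the induction. Next,
$$|\dot z|\le\|\Phi\|+\|w\|\|\dot\Phi\|,\qquad|\ddot z|\le2\|\dot\Phi\|+\|w\|\|\ddot\Phi\|,\tag{9}$$
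and $z$ is $\|w\|(2r)^L$-Lipschitz in $s$. Taking $r=R$ proves regularity. ∎

The warm-up is stochastic gradient descent on
$$\Psi:=\mathcal E+\rho\sum_{s,a}\mu(s)\log\frac1{\pi(a|s)}\ \ge\ \mathcal E.$$
The next lemma regards $\Psi$ as a function of the table of logits.

**Lemma C.2.** *If $\Psi>\varepsilon_\star/2$, then $|\partial\Psi/\partial z(s,a)|>\rho\mu_0/2$ for some $(s,a)$.*

**Proof.** Let $o(s)\in[\mu(s),H]$ be the expected number of visits to $s$, and let $\mathrm{Adv}:=Q^\pi-V^\pi\in[-1,1]$. By the policy gradient theorem,
$$\frac{\partial\Psi}{\partial z(s,a)}=\pi(a|s)\big[\rho A\mu(s)-o(s)\mathrm{Adv}(s,a)\big]-\rho\mu(s).$$
Suppose that all of these are at most $\rho\mu_0/2$ in absolute value. Then $\pi(a|s)$ times the bracket is at least $\rho\mu_0/2$, for every $(s,a)$.

The bracket is therefore positive, so $\mathrm{Adv}\le\rho A$, and the performance difference lemma gives $\mathcal E\le\rho AH$. The bracket is also at most $2H$, so $\pi(a|s)\ge\rho\mu_0/(4H)\ge\rho^{3/2}$. Using $\log(\rho^{-3/2})\le3/\sqrt\rho$, we conclude that
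$$\Psi\le\rho AH+3\sqrt\rho\,A\le4\sqrt\rho\,AH=\varepsilon_\star/2.\qquad∎$$

**Proof of Theorem 3.3.** Let $\mathcal B$ be the ball of radius $T_0$ around the initial parameters, where $T_0$ is chosen below independently of $m$. Take $m\ge m_0:=C_L\,nT_0^2/\lambda$, with a large enough constant. Note that $n\le1/\mu_0\le1/\varepsilon_\star$.

*Bounds on the ball.* On $\mathcal B$ we have $\|W_i\|_{op}\le4\sqrt m$ and $\|w\|\le\sqrt m$. By Lemma C.1 and (9), $|\dot z|\le G_0$ and $|\ddot z|\le G_0^2$ there, for some $G_0\ge1$ that depends only on $L$. By (5) and the proofs of Lemmas 4.1 and 4.2, the number $K:=10H^2G_0^2$ bounds $|\dot\Psi|$, $|\ddot\Psi|$ and the norm of the stochastic gradient on $\mathcal B$.

Within $\mathcal B$, the feature matrix moves by at most $C_LT_0\sqrt{n/m}\le\sqrt\lambda/2$. Its least singular value therefore stays at least $\sqrt\lambda/2$. Since $\nabla_{w_a}\Psi=\sum_s\frac{\partial\Psi}{\partial z(s,a)}\Phi(s)$, Lemma C.2 shows that on $\mathcal B$,
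$$\Psi>\varepsilon_\star/2\quad\Longrightarrow\quad\|\nabla\Psi\|\ge\zeta:=\rho\mu_0\sqrt\lambda/4.$$

*Choice of parameters.* Set
$$p:=\frac{\zeta^4}{16K^4},\qquad\vartheta:=\frac2{\varepsilon_\star}\log\frac4{p\delta},\qquad\alpha:=\frac{\zeta^2}{4\vartheta K^4},\qquad T_0:=\Big\lceil\frac{2\vartheta}p\Big\rceil.$$
Each step has length at most $\alpha K\le1$, so the whole warm-up stays in $\mathcal B$.

*Drift.* The change $D$ of $\Psi$ in one step satisfies $|D|\le\alpha K^2\le1/\vartheta$. If $\Psi>\varepsilon_\star/2$ before the step, then conditionally on the past,
$$\mathbb ED\le-\alpha\zeta^2+\alpha^2K^3/2\le-\alpha\zeta^2/2,$$
and so
$$\mathbb Ee^{\vartheta D}\le1-\vartheta\alpha\zeta^2/2+\vartheta^2\alpha^2K^4=1-p.$$
Otherwise $e^{\vartheta\Psi}\le e^{1+\vartheta\varepsilon_\star/2}$ after the step. Initially $\Psi\le1+\rho A\log A\le2$. Hence, after $T_0$ steps,
$$\mathbb Ee^{\vartheta\Psi}\le e^{2\vartheta-pT_0}+\frac ep\,e^{\vartheta\varepsilon_\star/2}\le\frac4p\,e^{\vartheta\varepsilon_\star/2}=\delta e^{\vartheta\varepsilon_\star}.$$
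By Markov's inequality, $\mathcal E(\theta_1)\le\Psi(\theta_1)\le\varepsilon_\star$ with probability at least $1-\delta$.

*Second stage.* We have $R_1\le1+3m\sqrt L+T_0\le C_Lm$. Theorem 3.1 with $d=0$ and $k=L+1$, applied conditionally on $\theta_1$, completes the proof. ∎

## D Omitted Proofs from Section 3.3

### D.1 Proof of Theorem 3.4

Let $v:=w_2-w_1$, and let $f:=\langle v,x_L\rangle$ be the difference of the two logits. Let $\eta$ be the step-size, and consider the deterministic path followed when arm 2 is played in every round:
$$\theta_{t+1}=\theta_t+\alpha_t\nabla f_t,\qquad\alpha_t:=\eta p_t/2,\qquad p_t:=\pi_{\theta_t}(1)=\frac1{1+e^{f_t}}.$$
This path has probability $\prod_t(1-p_t)$. It therefore suffices to prove that $\sum_t\alpha_t<\infty$.

*Step 1: Euler inequalities.* Write $u_i:=W_ix_{i-1}$ and $y:=m^{-1/2}v\odot\phi'(u_L)$. The entries of $x_L$ are nonnegative and $v$ starts at zero, so $v\ge0$ and $y\ge0$ along the path. Since $L\ge2$, we also have $x_{L-1}\ge0$. Thus $\nabla_{W_L}f=yx_{L-1}^\top\ge0$, and $W_L$ is entrywise at least its initial value $W_L^{\rm init}$.

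The activation satisfies $0\le u\phi'(u)-\phi(u)\le1/2$. Therefore
$$\langle w,\nabla_wf\rangle=f,\qquad\langle W_L,\nabla_{W_L}f\rangle=\langle y,u_L\rangle\ge f.$$
For the same reason, $m^{-1/2}u_{L-1}\odot\phi'(u_{L-1})=x_{L-1}+\xi$ with $\xi\ge0$ and $\|\xi\|\le1/2$. So
$$\langle W_{L-1},\nabla_{W_{L-1}}f\rangle=\langle y,u_L\rangle+\langle y,W_L\xi\rangle\ge f+\langle y,W_L^{\rm init}\xi\rangle\ge f-C_0R,$$
where $C_0:=\|W_L^{\rm init}\|_{op}$. Adding two or three of these relations and applying Cauchy–Schwarz gives
$$R\|\nabla f\|\ge\max\{2f,\ 3f-C_0R\}.\tag{10}$$

*Step 2: short steps.* Call step $t$ *short* if $\alpha_tG_t^2\le c_0$, where $c_0$ is a small constant depending on $L$. Let $l_t:=\alpha_t\|\nabla f_t\|$ be its length. By regularity and Taylor's theorem, a short step satisfies
$$l_t\le\tfrac1{20},\qquad0.95\,l_t\|\nabla f_t\|\le f_{t+1}-f_t\le1,\qquad R_{t+1}\le R_t+l_t.\tag{11}$$
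For $0\le u\le1/20$ we have $(1+u)^{3/2}\le1+1.9u$ and $(1+u)^{5/2}\le1+2.75u$. So (10) and (11) show that a short step from a point with $f\ge0$ does not decrease $f/R^{3/2}$. If moreover $R\|\nabla f\|\ge2.9f$, it does not decrease $f/R^{5/2}$.

*Step 3: every step is short.* Since $\Phi\ne0$ initially, there are $g_0>0$ and $r_0\in(0,1]$ such that $\|\nabla f\|\ge g_0$ on the ball of radius $r_0$ around $\theta_1$. Recall that $f_1=0$.

Suppose that all steps before time $t$ are short. If the path has left the ball, then (11) shows that at the first exit $f\ge g_0r_0/2$ and $R\le R_1+2$. By Step 2, from then on
$$f\ge c_1R^{3/2},\qquad c_1:=\frac{g_0r_0}{2(R_1+2)^{3/2}}.\tag{12}$$
So either $R_t\le R_1+1$, or $p_t\le\exp(-c_1R_t^{3/2})$. In both cases $p_tG_t^2$ is bounded by a constant that does not depend on $\eta$ or $t$. For small enough $\eta$, step $t$ is therefore short, and by induction all steps are.

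*Step 4: summability.* Suppose that $\sum_t\alpha_t=\infty$. Along the path $\|\nabla f\|\ge\min\{g_0,2c_1\}$, so $f_t\to\infty$ by (11). The path then leaves the ball, and (12) gives $R_t/f_t\to0$.

By (10), eventually $R_t\|\nabla f_t\|\ge2.9f_t$. Step 2 then gives $f_t\ge c_2R_t^{5/2}$ for some $c_2>0$. Hence, for some $c_3>0$ and all large $t$,
$$f_{t+1}-f_t\ge c_3\alpha_tf_t^{6/5}\qquad\text{and}\qquad f_{t+1}\le2f_t.$$
It follows that
$$f_t^{-1/5}-f_{t+1}^{-1/5}\ge\frac{f_{t+1}-f_t}{5f_{t+1}^{6/5}}\ge\frac{c_3\alpha_t}{12}.$$
The left side is summable, which is a contradiction. ∎

**Remark D.1.** If $L=1$, then $\|\nabla f\|\le CR$. In that case $\sum_tp_t<\infty$ would keep $R_t$ bounded, and hence keep $p_t$ bounded away from zero, which is absurd. So $\sum_tp_t=\infty$, and arm 1 is played almost surely. The same argument applies at any depth with the step-sizes (2), since each step of the path then has length at most $\eta p_t$.

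### D.2 Proof of Proposition 3.5

Let the states be the scalars $1/2$ and $1$, each with probability $1/2$. At state $1/2$, arm 2 pays $1$. At state $1$, arm 1 pays $1/8$. The other rewards are zero. The functions $\phi(u/2)$ and $\phi(u)$ are not proportional, so their Gram matrix under a Gaussian $u$ is nonsingular.

Let $v:=w_2-w_1$, let $\omega_j$ be the weight of hidden unit $j$, and put $f(s):=m^{-1/2}\sum_jv_j\phi(\omega_js)$. With $\sigma$ the logistic function, the value of the policy is
$$V=\tfrac12\sigma(f(\tfrac12))+\tfrac1{16}\sigma(-f(1)).$$
A direct check shows that $0\le\phi(u)\le\phi(2u)\le4\phi(u)$ for all $u$. If $v\ge0$, then $f(1)\ge f(1/2)\ge0$, so $\sigma'(f(1))\le\sigma'(f(1/2))$. Consequently
$$\sqrt m\,\frac{\partial V}{\partial v_j}=\tfrac12\sigma'(f(\tfrac12))\phi(\omega_j/2)-\tfrac1{16}\sigma'(f(1))\phi(\omega_j)\ge0,$$
whatever the hidden weights are. Since $v$ starts at zero, it stays nonnegative. Arm 2 therefore always has probability at least $1/2$ at state $1$, and $\mathcal E_t\ge\frac12\cdot\frac12\cdot\frac18=\frac1{32}$. ∎

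## E Discounted MDPs

Consider a finite MDP with discount $\gamma$, rewards $r_h\in[0,1]$, and $\mu_0=\min_s\mu(s)>0$. Put $H_0:=1/(1-\gamma)$, and divide all values by $H_0$ so that they lie in $[0,1]$. Draw $I$ and $J$ independently, each equal to $h\ge0$ with probability $(1-\gamma)\gamma^h$. Run the policy from $\mu$, and use the unbiased estimate
$$g:=H_0\,r_{I+J}\,\nabla\log\pi(a_I|s_I).$$

**Proposition E.1.** *Theorems 3.1 and 3.3 hold in this setting, with $d=0$ and $H:=3H_0^2/\mu_0$.*

**Proof.** The proofs use the MDP only through Lemmas 4.1–4.3 and C.2. Lemma C.2 is unchanged when $o(s)$ counts discounted visits. Lemma 4.2 follows as before from (5) and the identity $\mathcal E=H_0\,\mathbb E\Delta(s_I,a_I)$.

For the other two lemmas, let $P_\pi$ be the transition matrix, let $\Gamma:=(\mathrm{Id}-\gamma P_\pi)^{-1}$, and let $u(s):=\sum_a\pi(a|s)\Delta(s,a)$. Then
$$\mathcal E=\mu^\top\Gamma u,\qquad\|\Gamma\|_\infty=H_0,\qquad\|u\|_\infty\le\mathcal E/\mu_0.$$
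By (5), $|\dot\pi|\le2G\pi$ and $|\ddot\pi|\le7G^2\pi$. Hence $|\dot u|\le2Gu$ and $|\ddot u|\le7G^2u$ entrywise, while $\|\dot\Gamma\|_\infty\le2GH_0^2$ and $\|\ddot\Gamma\|_\infty\le15G^2H_0^3$. The product rule gives Lemma 4.1.

Finally, let a prime denote $\langle w,\nabla_w\,\cdot\,\rangle$, and let $S:=\max_s\mathrm{Ent}(s)$. Suboptimal actions again have probability at most $\chi$. By (7), $u'\le(\log\chi+S)u$ and $\|P_\pi'\|_\infty\le2S$. Thus
$$\mathcal E'=\mu^\top\Gamma u'+\gamma\mu^\top\Gamma P_\pi'\Gamma u\le\Big(\log\chi+S+\frac{2H_0^2S}{\mu_0}\Big)\mathcal E.$$
This implies (8), and the rest of the proof of Lemma 4.3 is unchanged. ∎
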